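# Almost Negatively Aligned Curves in Subdifferentials and Quasidense Monotone Sets

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that $h$ is a proper, convex, lower semicontinuous function on a real Banach space $E$, and that $q^*\notin\partial h(q)$. Call
$$\frac{\langle z-q,z^*-q^*\rangle}{\|z-q\|\,\|z^*-q^*\|}$$
the *alignment* of $(z,z^*)$. Simons proved in [11], Theorem 4.5 that the graph of $\partial h$ contains two sequences whose alignment tends to $-1$. Along the first, $\|z^*-q^*\|\to-D$, and along the second, $\|z-q\|\to-D^*$, where $D$ and $D^*$ are the infima recalled in Lemma 2.2. In [11], Remark 4.6 he asked for a result unifying these two dual statements.

The strongest later results of this kind that we know are also due to Simons. They apply to all closed monotone quasidense sets, a class that includes the graphs of subdifferentials. The limiting ratio of $\|z^*-q^*\|$ to $\|z-q\|$ can be prescribed ([13], Theorem 11.4), and the resulting pairs of limiting norms form a continuous curve in the plane ([12]). These results supply a separate sequence for each ratio.

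Our main result, Theorem 4.2, lifts the plane curve, within any prescribed tolerance, to a single curve $(z(t),z^*(t))$ in the monotone set itself. The alignment is at most $-1+\delta^2$, and the relative speed is at most $C/\delta$, where $C$ is an absolute constant. The meaning of "speed" depends on the space:

- In every Banach space, either one of $z$ and $z^*$ can be made locally Lipschitz, while the other has any prescribed modulus of continuity $\omega$ with $\omega(u)/u\to\infty$ as $u\to0$.
- In a superreflexive space, both can be made locally Lipschitz.

The two sequences of [11] can be read off from the two ends of this curve (Corollary 4.3). Corollary 4.4 sharpens the other main pair of dual results in [11], under a hypothesis that holds for functions bounded below.

Section 5 shows that Theorem 4.2 is best possible in two respects, even for subdifferentials. By Theorem 5.1, the order $1/\delta$ cannot be lowered. By Theorem 5.2, there is a separable space in which $z$ and $z^*$ cannot both be made locally Lipschitz.

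The main tool is Lemma 3.2, which joins two points of the set by arbitrarily fine chains of controlled length. In Hilbert space, the step used there amounts to shrinking Minty's coordinate $x+x^*$ ([10]). Qualitative connectedness properties of subdifferentials were obtained by Veselý [15] and De Bernardi [4]. A square root relation between accuracy and complexity also occurs for approximate regularization paths (see Mairal and Yu [8]).

## 2. Preliminaries

**Notation 2.1.** For $b=(x,x^*)\in E\times E^*$, $\kappa>0$ and $t\in\mathbb R$, put
$$|b|_\kappa:=\|x\|+\kappa\|x^*\|,\qquad p(b):=\langle x,x^*\rangle,\qquad r_t(b):=\tfrac12e^t\|x\|^2+\tfrac12e^{-t}\|x^*\|^2+p(b)\ge0.$$
We abbreviate $|b|_1$ to $|b|$ and $r_0$ to $r$. A set $G\subset E\times E^*$ is *monotone* if $p(a-b)\ge0$ for all $a,b\in G$. It is *quasidense* if $\inf_{b\in G}r(b-c)=0$ for all $c\in E\times E^*$.

Throughout, $G$ is closed, monotone and quasidense. The graph $G(\partial h)$ has these properties whenever $h$ is proper, convex and lower semicontinuous ([14], Theorem 2.14). The sets with these properties are exactly the maximal monotone sets of type (NI), that is, those for which
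$$\inf_{(x,x^*)\in G}\langle x^*-y^*,\widehat x-y^{**}\rangle\le0\quad\text{for all }(y^*,y^{**})\in E^*\times E^{**}$$
(see [9] and [14], Theorem 2.2 and Remark 8.4). We use this description only to see that the class is preserved by translations and by the maps $(x,x^*)\mapsto(\alpha x,\beta x^*)$ with $\alpha,\beta>0$.

If $a=(x,x^*)$, $b=(y,y^*)$ and $p(a-b)\ge0$, then $p(a)+p(b)\ge-\|x\|\|y^*\|-\|y\|\|x^*\|$. Hence
$$(\|x\|-\|y^*\|)^2+(\|x^*\|-\|y\|)^2\le2r(a)+2r(b).\tag{2.1}$$

A *curve* is a norm continuous map on an interval. A *gauge* is a nondecreasing function $\omega:[0,1]\to[0,\infty)$ such that $\omega(u)\ge u$ for all $u$ and $\omega(u)/u\to\infty$ as $u\to0+$.

The next lemma describes the plane curve of [12] and [13]. We include a proof because we need the estimate (2.2).

**Lemma 2.2.** *Let $(q,q^*)\notin G$. There is a nonincreasing function $\rho:\mathbb R\to(0,\infty)$ such that $\sigma(t):=e^t\rho(t)$ is nondecreasing and the following holds. For $b=(z,z^*)\in G$, put*
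$$d_t(b):=\Big(\frac{2r_t(z-q,z^*-q^*)}{\rho(t)\sigma(t)}\Big)^{1/2}.$$
*Then $\inf_Gd_t=0$ and*
$$\Big(\frac{\|z-q\|}{\rho(t)}-1\Big)^2+\Big(\frac{\|z^*-q^*\|}{\sigma(t)}-1\Big)^2\le d_t(b)^2.\tag{2.2}$$
*Further,*
$$\sigma(+\infty)=-D,\quad\rho(-\infty)=-D^*,\quad\sigma(-\infty)=\inf_G\|z^*-q^*\|,\quad\rho(+\infty)=\inf_G\|z-q\|,\tag{2.3}$$
*where*
$$D:=\inf_{G,\ z\ne q}\frac{\langle z-q,z^*-q^*\rangle}{\|z-q\|},\qquad D^*:=\inf_{G,\ z^*\ne q^*}\frac{\langle z-q,z^*-q^*\rangle}{\|z^*-q^*\|}.$$

**Proof.** We may suppose that $(q,q^*)=(0,0)$. By scaling, there exist $b_n=(z_n,z_n^*)\in G$ with $r_t(b_n)\to0$. Apply (2.1) to the points $(e^{t/2}z_n,e^{-t/2}z_n^*)$. It shows that $e^{t/2}\|z_n\|$ and $e^{-t/2}\|z_n^*\|$ have a common finite limit, which is positive because $G$ is closed. Put $\rho(t):=\lim\|z_n\|$. Then $\|z_n^*\|\to\sigma(t)$ and $p(b_n)\to-\rho(t)\sigma(t)$. Comparing $b$ with $b_n$ in the same way gives (2.2).

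From $p(b-b_n)\ge0$ we also obtain
$$0\le p(b)-\rho(t)\sigma(t)+\rho(t)\|z^*\|+\sigma(t)\|z\|.\tag{2.4}$$
Letting $b$ run through the sequence for another parameter $s$ gives $(\rho(s)-\rho(t))(\sigma(s)-\sigma(t))\le0$. Since $\sigma/\rho$ is strictly increasing, $\rho$ is nonincreasing and $\sigma$ is nondecreasing.

The sequence $b_n$ shows that $\inf_G\|z^*\|\le\sigma(t)\le-D$. If $\sigma(+\infty)<\infty$, then $\rho(+\infty)=0$, and (2.4) gives $-D\le\sigma(+\infty)$. If $\sigma(-\infty)>0$, then $\rho(-\infty)=\infty$, and division of (2.4) by $\rho(t)$ gives $\sigma(-\infty)\le\|z^*\|$. The limits of $\rho$ are found symmetrically. □

## 3. Joining two points of a quasidense monotone set

**Lemma 3.1.** *Let $b\in G$, $0<\theta<1$ and $\eta>0$. Then there exists $w\in E\times E^*$ such that $r(w)\le\eta$ and $b':=(1-\theta)b+\theta w\in G$. For any such $w$,*
$$p(b')\le(1-\theta)p(b)+\theta\big(\eta-\tfrac14|w|^2\big),\tag{3.1}$$
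$$r(b')\le(1-\theta)r(b)+\theta\eta,\qquad|b'-b|\le2\theta\big(|b|+\sqrt{r(b)+\eta}\big).\tag{3.2}$$

**Proof.** Existence follows from quasidensity at the point $(1-\theta)b$. Since $b'-b=\theta(w-b)$, we have $p(w-b)\ge0$. Therefore
$$p(b')=(1-\theta)p(b)+\theta p(w)-\theta(1-\theta)p(w-b)\le(1-\theta)p(b)+\theta p(w).$$
This gives (3.1) and, by convexity of the squared norms, the first part of (3.2). By (2.1), $|w|\le|b|+2\sqrt{r(b)+\eta}$, which gives the second part. □

A *chain* is a finite sequence in $G$, and its *links* are its pairs of consecutive terms. Its *length* for a norm is the sum of the lengths of its links.

**Lemma 3.2.** *Let $a,b\in G$, $a\ne b$, $\kappa>0$ and $0<\mu\le1$. Then $a$ and $b$ are joined by chains with arbitrarily short links whose length for $|\cdot|_{\mu^2\kappa}$ is at most $(1+3\mu)|a-b|_\kappa$.*

**Proof.** After a translation and a scaling, $a=0$ and $\mu^2\kappa=1$. Thus $p\ge0$ on $G$. Fix $\eta>0$ and $0<\theta<1$, and put $\lambda:=1-\theta$. Choose $\eta_k>0$ with $\sum_{k\ge0}\theta\lambda^{-k-1}\eta_k\le\eta$. Starting from $b_0:=b$, use Lemma 3.1 to find $b_{k+1}=\lambda b_k+\theta w_k\in G$ with $r(w_k)\le\eta_k$.

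Multiplying (3.1) by $\lambda^{-k-1}$ and summing,
$$\sum_k\theta\lambda^{-k-1}|w_k|^2\le P^2,\qquad\text{where }P:=2\sqrt{p(b)+\eta}.$$
Hence $\theta|w_k|\le\sqrt\theta P$ and, by the Cauchy–Schwarz inequality, $\sum_k\theta|w_k|\le P$. Since $|b_{k+1}|\le\lambda|b_k|+\theta|w_k|$, both $\sup_k|b_k|$ and $\theta\sum_k|b_k|$ are at most $|b|+P$. Consequently $b_k\to0$,
$$|b_{k+1}-b_k|\le\theta(|b|+P)+\sqrt\theta P\qquad\text{and}\qquad\sum_k|b_{k+1}-b_k|\le|b|+2P.$$

For small $\theta$ and large $n$, the chain $b_0,\dots,b_n,0$ therefore has links as short as we please, and its length is at most $|b|+4\sqrt{p(b)+\eta}$. Now $|b|\le|b|_\kappa$ and $4\sqrt{p(b)}\le2\mu|b|_\kappa$, so it suffices to take $\eta$ small. □

**Theorem 3.3.** *Let $a,b\in G$ and let $\omega$ be a gauge. Then there is a curve $(z,z^*):[0,1]\to G$ from $a$ to $b$ such that, for all $s$ and $t$,*
$$\|z(s)-z(t)\|\le16|a-b|\,|s-t|,\qquad\|z^*(s)-z^*(t)\|\le16|a-b|\,\omega(|s-t|).\tag{3.3}$$
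*There is also a curve satisfying (3.3) with $z$ and $z^*$ interchanged.*

**Proof.** Put $\mu_0:=1$, and choose $\mu_k\in(0,1]$ with $\prod_{k\ge1}(1+3\mu_k)\le2$. Put
$$\kappa_0:=1,\qquad\kappa_{k+1}:=\mu_k^2\kappa_k,\qquad L_0:=|a-b|,\qquad L_{k+1}:=(1+3\mu_k)L_k.$$
Then $L_k\le L:=8|a-b|$. Choose $1\ge u_1>u_2>\cdots\to0$ such that $\omega(u)\ge u/\kappa_{k+1}$ for $u\le u_k$.

We construct polygonal paths $\gamma_k$ on $[0,1]$, with vertices in $G$, such that $\gamma_k$ is $L_k$-Lipschitz for $|\cdot|_{\kappa_k}$. Let $\gamma_0$ be the segment from $a$ to $b$. To obtain $\gamma_{k+1}$, replace each nonconstant edge of $\gamma_k$ by a chain from Lemma 3.2, traversed at constant $|\cdot|_{\kappa_{k+1}}$-speed on the same parameter interval. Constant edges are simply subdivided. By taking the links short enough, we arrange that the partition of $[0,1]$ belonging to $\gamma_k$ has mesh at most $2^{-k-1}\kappa_{k+1}u_k$ for $k\ge1$.

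The paths $\gamma_k$ and $\gamma_{k+1}$ agree on this partition, and both are $(L/\kappa_{k+1})$-Lipschitz for $|\cdot|$. Thus $|\gamma_{k+1}-\gamma_k|\le2^{-k-1}Lu_k$. The paths therefore converge uniformly to a curve $\gamma=(z,z^*)$ with $|\gamma-\gamma_k|\le Lu_k/2$ for $k\ge1$. This curve lies in the closed set $G$, and $z$ is $L$-Lipschitz.

Let $u:=|s-t|>0$, and let $k\ge1$ be least such that $u_k\le u$. Then
$$\|z^*(s)-z^*(t)\|\le Lu/\kappa_k+Lu_k\le2Lu/\kappa_k\le2L\omega(u).$$
The last inequality uses $\kappa_1=1$ if $k=1$, and $u<u_{k-1}$ otherwise.

Lemmas 3.1 and 3.2 remain valid with the two coordinates interchanged, so the same proof gives the second assertion. □

We next remove the gauge when $E$ is superreflexive. In that case $E\times E^*$ is superreflexive ([7]), and so has an equivalent uniformly convex norm ([6]). The following lemma is a standard approximate differentiation argument (compare [1]).

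**Lemma 3.4.** *Let $E$ be superreflexive and $\varepsilon>0$. Then there exists $N\ge1$ with the following property. Whenever $c_0,\dots,c_N\in E\times E^*$ and $|c_{i+1}-c_i|\le1/N$ for all $i$, there is a divisor $\ell\le\varepsilon N$ of $N$ such that*
$$\sum_{0<j<N/\ell}|c_{(j+1)\ell}-2c_{j\ell}+c_{(j-1)\ell}|\le\varepsilon.$$

**Proof.** It suffices to prove this for an equivalent uniformly convex norm. The corresponding vector-valued space $L^2[0,1]$ is then uniformly convex ([3]).

Fix an integer $M\ge4/\varepsilon$, and let $N:=M^n$. For $0\le k\le n$, let $f_k$ be the derivative of the polygonal path that interpolates $i/N\mapsto c_i$ at the multiples of $M^{-k}$. Since $f_k$ is a conditional expectation of $f_{k+1}$,
$$\|f_k\|_2\le\|\tfrac12(f_k+f_{k+1})\|_2\le\|f_{k+1}\|_2\le1.$$
Some $k<n$ satisfies $\|f_{k+1}\|_2-\|f_k\|_2\le1/n$. If $n$ was chosen large enough, uniform convexity gives $\|f_{k+1}-f_k\|_2\le\varepsilon/4$. For $\ell:=N/M^{k+1}$, the sum in the statement is at most $2\|f_{k+1}-f_k\|_1+2/M\le\varepsilon$. □

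**Theorem 3.5.** *If $E$ is superreflexive, then Theorem 3.3 also holds with $\omega(u)=u$.*

**Proof.** We consider metrics $m$ on $G$ such that $|c-c'|\le m(c,c')\le30|c-c'|$. Given $\varepsilon>0$, let a link $(c,c')$ cost $m(c,c')$ if $m(c,c')\le\varepsilon$, and $30|c-c'|$ otherwise. Let $m^\varepsilon(c,c')$ be the infimum of the total costs of the chains from $c$ to $c'$. Then $m^\varepsilon$ is a metric of the same kind, and $m^\varepsilon\ge m$. Call $m$ *stable* if $m^\varepsilon=m$ for all $\varepsilon>0$. We first prove that
$$\text{for all }a,b\in G,\text{ there is a stable }m\text{ with }m(a,b)\le15|a-b|.\tag{3.4}$$

Translate so that $a=0$. Then $|c|^2/4\le r(c)\le|c|^2/2$ on $G$. Put $\Psi:=21\sqrt r$. Let $\mathcal P$ be the set of our metrics such that, for all $c\in G$ and $\tau,\eta>0$, there exists $c'\in G$ with
$$m(c,c')\le\tau+\eta\qquad\text{and}\qquad\Psi(c')\le(\Psi(c)-\tau)^++\eta.\tag{3.5}$$

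*The norm metric belongs to $\mathcal P$.* For $c\in G\setminus\{0\}$, Lemma 3.1 with tolerance $r(c)/3$ gives $c'\in G$ such that
$$\Psi(c')\le(1-\theta/3)\Psi(c)\qquad\text{and}\qquad|c'-c|\le7\theta\sqrt{r(c)}\le\Psi(c)-\Psi(c').$$
Repeat this step with a fixed small $\theta$, and stop when the total length reaches $\tau$ or when $\Psi\le\eta$. This gives (3.5).

*The supremum $m_\infty$ of a nonempty totally ordered set $\mathcal C\subset\mathcal P$ belongs to $\mathcal P$.* Fix $c_0\in G$ and $\tau,\eta,\varepsilon>0$. Put $T:=\tau+\eta$, and take $N$ from Lemma 3.4. For each $e\in E\times E^*$, fix $\widehat e\in G$ with $|e-\widehat e|\le2\operatorname{dist}(e,G)$.

Given $c_0,\dots,c_i$, choose $m_i\in\mathcal C$, no smaller than the metrics chosen earlier, such that
$$m_\infty(c_i,\widehat e)\le m_i(c_i,\widehat e)+\varepsilon/N\quad\text{for all the points }e=2c_i-c_j\text{ with }j<i.$$
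Then obtain $c_{i+1}$ from $c_i$ by applying (3.5) with $m_i$, $\tau/N$ and $\eta/N$. After $N$ steps, $\Psi(c_N)\le(\Psi(c_0)-\tau)^++\eta$.

Let $\ell$ be given by Lemma 3.4 for the points $c_i/T$. Let $i$ be a multiple of $\ell$ with $0<i<N$, and put $e:=2c_i-c_{i-\ell}$. We have $|\widehat e-c_{i+\ell}|\le3|e-c_{i+\ell}|$. Since the chosen metrics increase, $m_i(c_i,c_{i+\ell})\le\ell T/N$. Two applications of the triangle inequality through $\widehat e$ give
$$m_\infty(c_i,c_{i+\ell})\le\ell T/N+180|e-c_{i+\ell}|+\varepsilon/N.$$
Also $m_\infty(c_0,c_\ell)\le30\varepsilon T$. Summing, $m_\infty(c_0,c_N)\le T+210\varepsilon T+\varepsilon$. Since $\eta$ and $\varepsilon$ are arbitrary, $m_\infty\in\mathcal P$.

By Zorn's lemma, $\mathcal P$ has a maximal element $m$. Applying (3.5) $N$ times, with $\tau/N$, $\eta/N$ and $N$ large, shows that $m^\varepsilon\in\mathcal P$. Thus $m$ is stable. For $b\neq0$, taking $c=b$ and $\tau=\Psi(b)$ in (3.5) and letting $\eta\to0$ gives $m(b,0)\le\Psi(b)\le15|b|$. This proves (3.4).

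*Construction of the curve.* Let $\Delta$ be the pointwise infimum of all stable metrics, so that $|c-c'|\le\Delta(c,c')\le15|c-c'|$. Let $c\ne c'$ and $0<\eta\le1/3$. Choose a stable $m$ with $m(c,c')<(1+\eta)\Delta(c,c')$. Stability, with $\varepsilon=\Delta(c,c')/2$, provides a chain from $c$ to $c'$ of cost less than $(1+\eta)\Delta(c,c')$.

The sum of the $\Delta$-values of its links is at most this cost. Each link either has $\Delta$-value at most $\varepsilon$, or costs at least twice its $\Delta$-value. In both cases its $\Delta$-value is at most $\frac23\Delta(c,c')$.

Start with the link $(a,b)$, and refine every link in this way repeatedly, with tolerances satisfying $\prod_k(1+\eta_k)\le16/15$. Divide each parameter interval in proportion to the $\Delta$-values of the new links. The resulting polygonal paths are $16|a-b|$-Lipschitz. The $k$th path is uniformly within $3(2/3)^k\Delta(a,b)$ of the next path and of $G$. Their limit is the required curve. □

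## 4. A curve that unifies the two dual results

In this section $(q,q^*)\notin G$, and the notation is that of Lemma 2.2. We call $\omega$ *permitted* if it is a gauge, or if $E$ is superreflexive and $\omega(u)=u$.

**Lemma 4.1.** *Let $\omega$ be permitted, $t\in\mathbb R$, $0<\varepsilon\le1/20$, $b\in G$ and $d_t(b)\le\varepsilon$. Then there is a curve $\gamma=(z,z^*):[0,1]\to G$ such that $\gamma(0)=b$, $d_t(\gamma(1))\le\varepsilon/10$, $d_t\circ\gamma\le2\varepsilon$, and*
$$\|z(u)-z(v)\|\le10^3\rho(t)|u-v|,\qquad\|z^*(u)-z^*(v)\|\le10^3\sigma(t)\,\omega(|u-v|).$$

**Proof.** Replace $G$ by its image under $(z,z^*)\mapsto((z-q)/\rho(t),(z^*-q^*)/\sigma(t))$. Then $d_t$ becomes $d:=\sqrt{2r}$, and (2.2) gives $|c|\le2+\sqrt2\,d(c)$ on $G$.

Let $N>5$. Apply Lemma 3.1 $N$ times, with $\theta:=5/N$ and $\eta:=\varepsilon^2/800$, to obtain $b=b_0,b_1,\dots,b_N$. By (3.2),
$$d(b_k)\le\varepsilon,\qquad d(b_N)^2\le(e^{-5}+1/400)\varepsilon^2\le\varepsilon^2/100,\qquad|b_{k+1}-b_k|\le25/N.$$

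The function $\min\{N\omega(u/N),\sqrt u\}$ is permitted. Use it in Theorem 3.3 or Theorem 3.5 to join $b_k$ to $b_{k+1}$, and traverse this arc on $[k/N,(k+1)/N]$.

For the resulting curve, $z$ is $400$-Lipschitz. In estimating $\|z^*(u)-z^*(v)\|$, the at most two incomplete arcs each contribute at most $400\omega(|u-v|)$, and the complete arcs contribute at most $25|u-v|$ in total. Every point of the curve is within $800/N$ of some $b_k$. Since $r$ is uniformly continuous on bounded sets, $d\circ\gamma\le2\varepsilon$ when $N$ is large. □

We can now prove the main result.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $E$ be a real Banach space, $G\subset E\times E^*$ be closed, monotone and quasidense, and $(q,q^*)\notin G$. Let $\delta:\mathbb R\to(0,1]$ be $1$-Lipschitz, and let $\omega$ be a gauge. Then there is a curve $(z,z^*):\mathbb R\to G$ such that, for all $t$:*

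(a) $\displaystyle\frac{\langle z(t)-q,z^*(t)-q^*\rangle}{\|z(t)-q\|\,\|z^*(t)-q^*\|}\le-1+\delta(t)^2.$

(b) $\displaystyle\Big|\frac{\|z(t)-q\|}{\rho(t)}-1\Big|\le\frac{\delta(t)}4\quad$ *and* $\quad\displaystyle\Big|\frac{\|z^*(t)-q^*\|}{\sigma(t)}-1\Big|\le\frac{\delta(t)}4.$

(c) *Whenever $|s-t|\le\delta(t)/2$,*
$$\frac{\|z(s)-z(t)\|}{\rho(t)}\le C\,\frac{|s-t|}{\delta(t)}\qquad\text{and}\qquad\frac{\|z^*(s)-z^*(t)\|}{\sigma(t)}\le C\,\omega\Big(\frac{|s-t|}{\delta(t)}\Big).$$

*There is also such a curve with the two right-hand sides in* (c) *interchanged. If $E$ is superreflexive, one may take $\omega(u)=u$.*

**Proof.** We first compare $d_s$ with $d_t$. Let $b=(z,z^*)\in G$, $\alpha:=\|z-q\|/\rho(t)$, $\beta:=\|z^*-q^*\|/\sigma(t)$ and $u:=s-t$. Then
$$\frac{2r_s(z-q,z^*-q^*)}{\rho(t)\sigma(t)}=(e^{u/2}\alpha-e^{-u/2}\beta)^2+R,$$
where $R\ge0$ does not depend on $s$. The monotonicity of $\rho$ and $\sigma$ shows that each of $\rho$, $\sigma$ and $\rho\sigma$ changes by a factor of at most $e^{|u|}$ between $s$ and $t$. Using (2.2), we obtain, when $d_t(b)\le1$ and $|u|\le1/100$,
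$$d_s(b)\le e^{|u|/2}\big(d_t(b)+(e^{|u|/2}-1)(\alpha+\beta)\big)\le2d_t(b)+3|s-t|.\tag{4.1}$$

Put $t_0:=0$, $\delta_n:=\delta(t_n)$ and $t_{n+1}:=t_n+\delta_n/100$. Then $t_n\to\infty$, and $0.99\delta_n\le\delta\le1.01\delta_n$ on $[t_n,t_{n+1}]$. Choose $b_0\in G$ with $d_0(b_0)\le\delta_0/20$.

Suppose that $d_{t_n}(b_n)\le\delta_n/20$. Apply Lemma 4.1 at $t_n$, with $\varepsilon=\delta_n/20$ and the permitted function $300\,\omega(u/300)$. Traverse the resulting arc $\gamma$ on $[t_n,t_{n+1}]$, and call its endpoint $b_{n+1}$. By (4.1),
$$d_{t_{n+1}}(b_{n+1})\le0.04\delta_n\le\delta_{n+1}/20,$$
so the construction continues. Also $d_t(\gamma(t))\le0.23\delta_n\le\delta(t)/4$ on this interval. Carry out the same construction from $b_0$ in the negative direction.

Now (b) follows from (2.2). Moreover, at the point $\gamma(t)$, one plus the alignment is at most
$$\frac{d_t(\gamma(t))^2}{2\alpha\beta}\le\frac{\delta(t)^2}{18},$$
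which gives (a).

Finally, let $|s-t|\le\delta(t)/2$. Each interval of the construction that meets the interval between $s$ and $t$ has $\delta_n\ge\delta(t)/3$, $\rho(t_n)\le e\rho(t)$ and $\sigma(t_n)\le e\sigma(t)$. There are at most $152$ such intervals, and adding the estimates of Lemma 4.1 over them gives (c).

The interchanged statement follows by using the second assertion of Theorem 3.3 in Lemma 4.1. □

Quasidensity cannot be dropped from this theorem: (a) and (b) at $t=0$, with $\rho(0)=\sigma(0)$ and $\delta\to0$, imply that $\inf_Gr(z-q,z^*-q^*)=0$.

For $G=G(\partial h)$, our $D$ and $D^*$ agree with those of [11], Corollary 4.4. Thus part (a) of the next result contains both halves of [11], Theorem 4.5. Part (b) concerns the family $\mathcal N$ of [11], Remark 4.6. It consists of the subsets of $(E\setminus\{q\})\times(E^*\setminus\{q^*\})$ that contain a sequence in $G$ whose alignment tends to $-1$.

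**Corollary 4.3.** (a) *There is a curve $(z,z^*):\mathbb R\to G$ whose alignment tends to $-1$ at both ends, such that $\|z^*(t)-q^*\|\to-D$ as $t\to+\infty$ and $\|z(t)-q\|\to-D^*$ as $t\to-\infty$.*

(b) *If $\Theta:(0,\infty)^2\to\mathbb R$ is continuous and $\Theta(\rho(t),\sigma(t))$ takes both positive and negative values, then*
$$\{(x,x^*):\Theta(\|x-q\|,\|x^*-q^*\|)=0\}\in\mathcal N.$$

**Proof.** For (a), take $\delta(t):=1/(1+|t|)$ and use (2.3). For (b), take small constant values of $\delta$ and apply the intermediate value theorem along the curve. □

The next result adds to [11], Theorem 4.1 the conclusion that the tangent passes exactly through the given point. Its extra hypothesis holds whenever $g$ is bounded below, by [11], Theorem 4.7.

**Corollary 4.4.** *Let $g$ be proper, convex and lower semicontinuous on $E$, and let $\inf_Eg<\lambda<g(q)$. Put*
$$K:=\sup\{(\lambda-g(y))/\|q-y\|:g(y)<\lambda\},$$
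*and suppose that $g$ has a subgradient of norm less than $K$ at some point. Then, for all $\varepsilon\in(0,1)$, there exist $z\ne q$ and $z^*\in\partial g(z)$ such that*
$$g(z)+\langle q-z,z^*\rangle=\lambda,\qquad K\le\|z^*\|\le(1+\varepsilon)K,\qquad\langle q-z,z^*\rangle\ge(1-\varepsilon)K\|q-z\|.$$
*The dual statement, in the sense of* [11], *also holds.*

**Proof.** By [11], Theorem 4.1, $0<K<\infty$. Apply Theorem 4.2 to $G(\partial g)$ and $(q,0)$, with a small constant $\delta$. Put $\ell(t):=g(z(t))+\langle q-z(t),z^*(t)\rangle$. The subgradient inequality shows that $\ell$ is continuous, and that $\ell(t)\ge\lambda$ implies $\|z^*(t)\|\ge K$. By Theorem 4.2(a), $\ell(t)\le\lambda$ implies $(1-\delta^2)\|z^*(t)\|\le K$.

By (2.3) and the hypothesis, $\|z^*(t)\|<K$ for some $t$, and there $\ell(t)<\lambda$. If $\ell\le\lambda$ everywhere, then $\sigma$ is bounded, so $z(t)\to q$ as $t\to+\infty$. Since $g(z(t))\le\ell(t)$, this contradicts $g(q)>\lambda$. Thus $\ell(t)=\lambda$ for some $t$, and the corresponding point has the stated properties.

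For the dual statement, use $g^*$, interchange the coordinates and reverse $t$. □

## 5. The estimates are best possible

**Theorem 5.1.** *Let $E:=L^1[0,\pi]$, $(q,q^*):=(0,0)$ and*
$$h(x):=\tfrac12(\langle x,\cos\rangle-1)^2-\langle x,\sin\rangle.$$
*There are a compact interval $I$ and $c>0$ with the following property. If $\delta$ is a sufficiently small constant and a curve $(z,z^*):I\to G(\partial h)$ satisfies* (a) *and* (b) *of Theorem 4.2, then $z$ has length at least $c/\delta$. There is a function on $C[0,\pi]$ for which the same is true of $z^*$.*

**Proof.** Given $z\in E$, define $\vartheta\in(0,\pi)$ by $\cot\vartheta=1-\langle z,\cos\rangle$. The only subgradient at $z$ is
$$z^*(u)=-\cos(u-\vartheta)/\sin\vartheta,$$
which has norm $1/\sin\vartheta$. Since $\|h'(0)\|=\sqrt2$, (2.3) gives $\sigma(-\infty)=1$ and $\sigma(+\infty)\ge\sqrt2$.

We can therefore fix $I$ so that, for small $\delta$, the curve has a subarc on which $\|z^*\|$ runs from $1.1$ to $1.3$ and stays between these values. On this subarc $|\cot\vartheta|<5/6$, so $\|z\|>1/6$. The values of $\vartheta$ at its ends differ by more than $1/8$.

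Condition (a) gives $\int|z(u)|(1-|\cos(u-\vartheta)|)\,du\le\delta^2\|z\|$, and hence
$$\int|z(u)|\sin^2(u-\vartheta)\,du\le2\delta^2\|z\|.$$
So at least $7/9$ of the mass of $|z|$ lies in $\{u:|\sin(u-\vartheta)|<3\delta\}$. For two values of $\vartheta$ that differ by $10\delta$, these sets are disjoint. The corresponding points of the subarc then satisfy
$$\|z_1-z_2\|\ge\tfrac59(\|z_1\|+\|z_2\|)\ge\tfrac5{27}.$$
Thus $z$ has length at least $\frac5{27}\lfloor1/(80\delta)\rfloor$.

The formula for $h$ also defines a weak-\* continuous convex function on the measures on $[0,\pi]$. This is the conjugate of a proper, convex, lower semicontinuous function on $C[0,\pi]$. The same computation applies to that function, with the coordinates interchanged. □

Our last example shows that the gauge is needed. As in Dieudonné's example of a differential equation without solutions [5], the obstruction is that a curve would have to leave $c_0$.

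**Theorem 5.2.** *There exist a separable Banach space $E$, a proper, convex, lower semicontinuous function $h$ on $E$, and $(q,q^*)\notin G(\partial h)$ with the following property. For no choice of $\delta$ is there a locally Lipschitz curve $\mathbb R\to G(\partial h)$ satisfying Theorem 4.2*(b).

**Proof.** *Step 1: the function.* Let $T$ be the set of finite words, including the empty word, in the letters $(j,+)$ and $(j,-)$, where $j\ge1$. Write $|s|$ for the length of a word, and put $\kappa_s:=1/(|s|+2)$. Consider the space $c_0$ with coordinate functionals $x_0$, $y_s$ and $u_{s,j}$, for $s\in T$ and $j\ge1$. Fix positive numbers with $\sum\eta_s\le1$ and $\sum\eta_{s,j}\le1$, and define a seminorm by
$$Q:=\Big(x_0^2+\sum\eta_{s,j}u_{s,j}^2\Big)^{1/2}.$$
For a function $f$ on $c_0$, let $[f]$ be the sum of $\sup|f|$ and the Lipschitz constant of $f$.

Let $Z:=\pi\mathbb Z+[-\pi/4,\pi/4]$. Take a smooth $\pi$-periodic function $\beta:\mathbb R\to[0,\pi/2]$ that vanishes near $\pi\mathbb Z$ and equals $\pi/2$ outside $Z$. Put $a_0:=\cos\beta$. Let $a_\pm(\theta)$ be $\sin\beta(\theta)$ where $\pm\sin\theta>0$, and $0$ elsewhere. These functions are smooth, $a_0^2+a_+^2+a_-^2=1$, and $a:=a_+^2-a_-^2$ has a primitive bounded by $\pi$.

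Starting with $\psi_\emptyset:=1$, define recursively
$$\Phi_s:=\frac{\kappa_s\psi_s\sin(\mu_sx_0)}{\mu_s},\qquad\theta_s:=\lambda_s(y_s+\Phi_s),$$
$$A_s:=8\psi_s\cos(\mu_sx_0)\cos\theta_s,\qquad B_s:=-A_s-2\psi_s\cos(\mu_sx_0),$$
$$\theta_{s,j}:=\nu_{s,j}(u_{s,j}-\eta_sx_0),\qquad\chi_{s,j}:=\prod_{i<j}a_0(\theta_{s,i}),$$
$$\psi_{s(j,\pm)}:=\psi_s\chi_{s,j}a_\pm(\theta_{s,j}),\qquad w_{s,j}:=\chi_{s,j}^2\,a(\theta_{s,j}).$$

The functions $\psi_s$ and $\Phi_s$ depend only on $x_0$ and finitely many $u$-coordinates, and have bounded derivatives of all orders. We can therefore choose $\mu_s,\lambda_s,\nu_{s,1},\nu_{s,2},\dots$, in that order, so large that $\mu_s,\lambda_s\ge1/\eta_s$, $\nu_{s,j}\ge j$, and, at every point and for all directions $v,\bar v$,
$$|\Phi_s'v-\kappa_s\psi_s\cos(\mu_sx_0)\,x_0(v)|\le\eta_sQ(v),\qquad|\Phi_s''(v,\bar v)|\le\lambda_s\eta_sQ(v)Q(\bar v),\tag{5.1}$$
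$$[\psi_s\cos(\mu_sx_0)]\le\lambda_s\eta_s,\qquad[B_s\chi_{s,j}^2]\le\nu_{s,j}\eta_{s,j}.\tag{5.2}$$

Since $|w_{s,j}|=\chi_{s,j}^2-\chi_{s,j+1}^2$,
$$\sum_j|w_{s,j}|=1-\lim_j\chi_{s,j}^2\le1,\qquad\sum_{j,\pm}\psi_{s(j,\pm)}^2=\psi_s^2\sum_j|w_{s,j}|.\tag{5.3}$$
In particular, $\sum_{|s|=k}\psi_s^2\le1$ for all $k$, and so $\sum_s\kappa_s^2\psi_s^2\le1$.

Put
$$h:=3Q^2+\sum_s\big(\tfrac12y_s^2+W_s\big),\qquad\text{where }W_s:=\frac{1-\cos\theta_s}{2\lambda_s^2}.$$
This function is lower semicontinuous, and finite at finitely supported vectors. We have
$$W_s''(v,\bar v)=\tfrac12\cos\theta_s\,(y_s(v)+\Phi_s'v)(y_s(\bar v)+\Phi_s'\bar v)+\frac{\sin\theta_s}{2\lambda_s}\Phi_s''(v,\bar v).\tag{5.4}$$
Hence, by (5.1),
$$y_s(v)^2+W_s''(v,v)\ge-(\Phi_s'v)^2-\tfrac12\eta_sQ(v)^2\ge-\big(2\kappa_s^2\psi_s^2+\tfrac52\eta_s\big)Q(v)^2.$$
The coefficients on the right sum to at most $9/2$ in absolute value. Applying this to the partial sums shows that
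$$h-\tfrac12Q^2\text{ is convex.}\tag{5.5}$$

*Step 2: the norm.* For $J,K\ge1$, let $T_{J,K}$ be the finite set of words of length less than $K$ whose letters have $j\le J$. For each $x\in c_0$, define finitely supported families $\xi=\xi(x,J,K)$ and $\xi^*=\xi^*(x,J,K)$ by
$$y_s(\xi):=A_s,\quad u_{s,j}(\xi):=-A_s\operatorname{sign}w_{s,j},\qquad y_s(\xi^*):=B_s,\quad u_{s,j}(\xi^*):=B_sw_{s,j}$$
for $s\in T_{J,K}$ and $j\le J$. The right-hand sides are evaluated at $x$, and all other coordinates are zero. We claim that, for the coordinatewise pairing,
$$|\langle\xi(\bar x,\bar J,\bar K),\xi^*(x,J,K)\rangle|\le320\quad\text{for all }x,\bar x,J,\bar J,K,\bar K.\tag{5.6}$$

Passing to minima, we may suppose that $\bar J=J$ and $\bar K=K$. Let a bar denote evaluation at $\bar x$. The pairing equals
$$\sum_{s\in T_{J,K}}\bar A_sB_s(1-m_s),\qquad\text{where }m_s:=\sum_{j\le J}w_{s,j}\operatorname{sign}\bar w_{s,j}.$$
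Let $M_s$ and $o_s$ be the sums of $|w_{s,j}|$ and of $\sqrt{w_{s,j}\bar w_{s,j}}$, respectively, over those $j\le J$ for which $w_{s,j}\bar w_{s,j}>0$. By (5.3) and the Cauchy–Schwarz inequality, $o_s^2\le M_s\le1$ and $2M_s-1\le m_s\le1$. Thus $0\le1-m_s\le4(1-o_s)$.

Further,
$$\psi_s\bar\psi_so_s=\sum_{j\le J,\,\pm}\psi_{s(j,\pm)}\bar\psi_{s(j,\pm)}.$$
The sum $\sum_{s\in T_{J,K}}\psi_s\bar\psi_s(1-o_s)$ therefore telescopes, and is at most $1$. Since $|\bar A_sB_s|\le80\psi_s\bar\psi_s$, (5.6) follows.

Let $E$ be the completion of the finitely supported vectors for the norm
$$\|v\|:=\max\Big\{\|v\|_\infty,\ \sup_{x,J,K}|\langle v,\xi^*(x,J,K)\rangle|\Big\}.$$
This is finite, since the coordinates of each $\xi^*$ are bounded by $10$. Each $\xi$ has norm at most $320$ in $E$, and each $\xi^*$ has norm at most $1$ in $E^*$. The coordinates define a contraction $E\to c_0$, through which we regard all our functions as functions on $E$.

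*Step 3: $x_0$ is constant along Lipschitz curves in the graph.* Let $(z,z^*):[0,1]\to G(\partial h)$ be $L$-Lipschitz, with $L\ge1$. We evaluate all functions along $z$, and use dots for coordinatewise derivatives, which exist almost everywhere. The constants in $O(L)$ below do not depend on $J$ or $K$. With $\xi$ and $\xi^*$ formed at the current point, Step 2 gives
$$|\langle\xi,\dot z^*\rangle+\langle\dot z,\xi^*\rangle|\le321L\quad\text{a.e.}\tag{5.7}$$
At points of its domain, $h$ can be differentiated termwise in any finitely supported direction $v$, and so $\langle v,z^*\rangle=h'(z)v$.

First consider the $u$-coordinates in (5.7). If $v$ is supported on them, then $|\Phi_s'v|\le\eta_sQ(v)$. By (5.1) and (5.4), the Lipschitz constant of $x\mapsto h'(x)v$ is then at most an absolute multiple of $\|v\|_\infty$. So these coordinates contribute $O(L)$ to $\langle\xi,\dot z^*\rangle$. Their contribution to $\langle\dot z,\xi^*\rangle$ is
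$$\sum_{s,j}B_s\chi_{s,j}^2\,a(\theta_{s,j})\frac{\dot\theta_{s,j}}{\nu_{s,j}}+\sum_{s,j}\eta_sB_sw_{s,j}\dot x_0.$$
The first sum has integral $O(L)$, by integration by parts and (5.2). The second is $O(L)$ by (5.3).

Next consider the $y$-coordinates. The corresponding coordinates of $z^*$ are $y_s^*=y_s+\sin\theta_s/(2\lambda_s)$. Hence
$$4\cos\theta_s\,(\dot y_s^*-\dot y_s)-\dot y_s=\dot\Phi_s+\frac{(\sin2\theta_s)^{\displaystyle\cdot}}{2\lambda_s}.$$
Multiplying by $2\psi_s\cos(\mu_sx_0)$ gives
$$A_s\dot y_s^*+B_s\dot y_s=\kappa_s\psi_s^2\dot x_0+\frac{\kappa_s\big(\psi_s^2\sin(2\mu_sx_0)\big)^{\displaystyle\cdot}}{2\mu_s}+\frac{\psi_s\cos(\mu_sx_0)(\sin2\theta_s)^{\displaystyle\cdot}}{\lambda_s}.$$
The last two terms have integrals $O(\eta_sL)$, by $\mu_s\ge1/\eta_s$ and by (5.2) respectively. Integrating (5.7) therefore yields
$$\sum_{s\in T_{J,K}}\kappa_s\int_0^1\psi_s^2\,\dot x_0=O(L).\tag{5.8}$$

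Fix $s$, and let $F_s$ be the set of parameters at which $\theta_{s,j}\in Z$ for every $j$. We show that $\dot x_0=0$ a.e. on $F_s$. Take a Lipschitz function $P:\mathbb R\to\mathbb R$ that is constant on each component of $Z$, with $P(\theta)-\theta$ bounded. The functions $P(\theta_{s,j})/\nu_{s,j}$ are uniformly Lipschitz on $[0,1]$, and their derivatives vanish a.e. on $F_s$. Because the coordinates of $z$ lie in $c_0$, these functions converge pointwise to $-\eta_sx_0$ as $j\to\infty$. Their derivatives therefore converge weak-\* in $L^\infty[0,1]$ to $-\eta_s\dot x_0$, which proves the assertion.

Outside $F_s$ we have $\lim_j\chi_{s,j}=0$. By (5.3), it follows that $\sum_{|s|=k}\psi_s^2=1$ for all $k$, almost everywhere on $\{\dot x_0\ne0\}$. Letting $J\to\infty$ in (5.8), we obtain
$$\big(x_0(z(1))-x_0(z(0))\big)\sum_{0\le k<K}\frac1{k+2}=O(L).$$
Since $K$ is arbitrary, $x_0(z(1))=x_0(z(0))$.

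*Step 4: the point $(q,q^*)$.* The domain of $\partial h$ is dense in that of $h$ ([2]). We can therefore choose $(q,v^*),(v,q^*)\in G(\partial h)$ with $x_0(q)\ne x_0(v)$. By (5.5), every $(z,z^*)\in G(\partial h)$ satisfies
$$\langle z-v,z^*-q^*\rangle\ge x_0(z-v)^2.\tag{5.9}$$
Hence $q^*\notin\partial h(q)$ and $-D^*\le\|v-q\|$.

Suppose that a curve in $G(\partial h)$ satisfies Theorem 4.2(b). By (2.3), $z(t)\to q$ as $t\to+\infty$. As $t\to-\infty$, $z(t)$ stays bounded and $z^*(t)\to q^*$, so (5.9) gives $x_0(z(t))\to x_0(v)$. Thus $x_0\circ z$ is not constant, and by Step 3 the curve is not locally Lipschitz. □

**Remark 5.3.** Two questions remain. We do not know whether $\omega(u)=u$ is possible in Theorem 4.2 for every reflexive space. Also, Corollary 4.3(b) gives only a sufficient condition for membership of $\mathcal N$, and not the full characterization requested in [11], Remark 4.6.
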